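\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\D{\mathcal{D}}
\def\L{\mathcal{L}}
\def\S{\mathcal{S}}
\def\E{\mathbb{E}}

\title{Data Selection with a Free Choice of Size:\\ The Optimal Factors Are $1/2$ Online and $e^{-1/e}$ Offline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rule that filters data often has no budget, and is judged against the best set of whatever size it ends up selecting. For monotone submodular values, Werner, Angelopoulos, Bates and Jordan showed that a constant threshold attains half of this same-size optimum. The classical lower bounds prescribe the size, so they do not limit such guarantees. We determine the limits, online and offline. Online, $1/2$ is optimal: we construct one random stream that is hard at all sizes at once. It defeats every irrevocable rule that keeps $\omega(1)$ and $o(n)$ of the $n$ points, and a variant defeats every one-pass algorithm with storage $o(n/\log^2 n)$. Offline, the choice of size does help. If any size in $[\ell,R\ell]$ is acceptable and $\ell$ is large, the optimal factor with polynomially many queries is $\exp\big(-\frac1e-\frac{\pi^2+o(1)}{2e\ln^2R}\big)$, and a prefix of the greedy sequence attains it. The limit is $e^{-1/e}\approx0.692$, compared with $1-1/e\approx0.632$ for a prescribed size. Exceeding this limit is NP-hard for coverage functions.
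\end{abstract}

\section{Introduction}\label{sec:intro}
An analyst who thins out a large stream of data seldom needs an exact number of points. It matters more that the retained set is small, and that no other set of its size would have been much better. Werner, Angelopoulos, Bates and Jordan \cite{werner} build their theory of data selection on this criterion. In this paper we find the best guarantees that the criterion allows.

Let $\D$ be a sequence of $n$ points, and let $f$ be a monotone submodular value function on its subsets. For a nonempty $\L\subseteq\D$, define the \emph{same-size ratio}
\begin{equation*}
\rho(\L)\triangleq\frac{f(\L)}{V(|\L|)},\qquad\text{where}\qquad V(k)\triangleq\max_{S\subseteq\D:\,|S|=k}f(S).
\end{equation*}
The routine \texttt{DMGT} of \cite{werner} keeps the $t$-th point when its marginal gain is above a threshold $\tau_t$, which may depend on everything seen so far. Its output satisfies
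\begin{equation}\label{eq:dmgt}
\rho(\L)\ge\frac{\tau_{\min}}{\tau_{\min}+\tau_{\max}},
\end{equation}
where $\tau_{\min}$ and $\tau_{\max}$ are the extreme thresholds. The right side is at most $1/2$. The authors point out that a good non-uniform schedule may do much better on a given stream. Can any schedule, or any other algorithm, guarantee more?

Keeping every point gives $\rho=1$, and so does remembering the best single point. The question concerns the sizes in between. It is not settled by the hardness of $1/2$ for a prescribed size \cite{feldman}, because an instance that is hard at one size may be easy at another, and here the algorithm picks the size after looking at the data. We give a stream on which $V(k)\ge\sqrt k$, while the sets that an algorithm can retain are worth only about $\sqrt k/2$, for all the intermediate sizes $k$ together. The answer is therefore no.

\begin{table}[t]
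\caption{Optimal same-size ratio for large sets}\label{table:results}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Access to the Data} & \textbf{Size Prescribed} & \textbf{Size Chosen from a Wide Range}\\
\hline
One pass, small storage & $1/2$ \ \cite{sieve,feldman} & $1/2$ \ (Theorems \ref{thm:online} and \ref{thm:stream})\\
\hline
Offline, polynomial time & $1-1/e$ \ \cite{nwf,nw,feige} & $e^{-1/e}$ \ (Theorems \ref{thm:prefix}, \ref{thm:constant} and \ref{thm:np})\\
\hline
\end{tabular}
\end{table}

\paragraph{Offline Setting.} One might expect every lower bound to survive a free choice of size. The barrier $1-1/e$ does not. No instance holds the greedy algorithm to $1-1/e$ over a wide range of sizes, and the correct constant turns out to be $e^{-1/e}$. Under the criterion of \cite{werner}, the gap between online and offline selection is thus wider than it is under a budget (Table~\ref{table:results}).

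\subsection{Related work}\label{sec:related}
For a prescribed size $k$, one pass suffices for a $(1/2-\epsilon)$-approximation \cite{sieve}, with $O(k/\epsilon)$ stored points \cite{kazemi}. This was shown to be optimal in \cite{norouzi} for algorithms that query only feasible sets. The closest work to our online results is that of Feldman, Norouzi-Fard, Svensson and Zenklusen \cite{feldman}, who removed that restriction. They proved that the ratio $(1+\epsilon)(k+H_k^2)/(2k-H_k)$ requires $\Omega(\epsilon n/k^3)$ bits, where $H_k$ is the $k$-th harmonic number. The memory bound was improved by a factor of $k$ in \cite{sundaresan}. We take from \cite{feldman} the idea of a coverage instance that arrives in rounds, each hiding an index that only later rounds reveal. The use of a randomly shrinking universe goes back to \cite{kvv}. What we add is a scale-invariant choice of weights, and a potential that bounds all sizes together.

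Offline and for a prescribed size, the greedy algorithm attains $1-1/e$ \cite{nwf}, which is optimal both for value queries \cite{nw} and for explicit coverage functions \cite{feige}. Our algorithm chooses a size using the upper bound on $V(k)$ from \cite{nwf}. Sharper data-dependent bounds are used in \cite{leskovec,bqs} to certify greedy on particular instances. Our offline lower bounds combine gadgets in the style of \cite{nw,feige} across many scales. Feige, Lov\'asz and Tetali \cite{flt} combined coverage instances across scales for min-sum set cover. The $\pi^2/\ln^2R$ correction has the same form as de Bruijn's for the finite Carleman inequality \cite{debruijn}.

The same-size criterion is studied for independently drawn sample qualities in \cite{bach}. Incremental maximization \cite{incremental} also considers many sizes, but with the opposite quantifier: one ordering must be good at every size, whereas we need it to be good at one.

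\subsection{Our contribution}\label{sec:contribution}
\begin{enumerate}
\item We prove that the factor $1/2$ in \eqref{eq:dmgt} is optimal for the criterion under which it was stated. The bound covers every threshold schedule, every randomized online rule, and one-pass algorithms with nearly linear storage. It uses a single stream, and we do not study the further loss caused by splitting the data among agents.
\item For every set of acceptable large sizes, we prove that a suitable greedy prefix is an asymptotically optimal offline algorithm. For a range of sizes we compute the optimal factor to second order. Its limit is $e^{-1/e}$, and we prove a matching NP-hardness result.
\end{enumerate}

\section{Theory and Methods}\label{sec:methods}
\subsection{Value Functions and Selection Rules}
\begin{definition}[Value function]
A \emph{value function} is a set function $f\not\equiv0$ with $f(\emptyset)=0$ whose marginal gains $f(S\cup\{x\})-f(S)$ are nonnegative and nonincreasing in $S$. It is a \emph{coverage function} if each point $x$ carries a subset $A_x$ of a finite measure space $(\Omega,\mu)$ and $f(S)=\mu(\bigcup_{x\in S}A_x)$.
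\end{definition}
Coverage functions belong to the facility location family considered in \cite{werner}. In the next two models the algorithm may be randomized and has unlimited computing power. It knows $(\Omega,\mu)$, the length of the stream and its distribution. It may inspect $A_x$ for every point $x$ that has arrived, including discarded ones.

\begin{definition}[Online rule]
An \emph{online rule} accepts or rejects each point irrevocably on arrival. Its output $\L$ is the set of accepted points.
\end{definition}

\begin{definition}[One-pass algorithm]
A \emph{one-pass algorithm with storage $s$} holds at most $s$ points at any time. It may drop a point whenever it likes, but cannot get it back. Its output is a subset of the set $\S$ held at the end.
\end{definition}

\subsection{A Stream That Is Hard at Every Size}\label{sec:stream}
The construction takes integers $0=k_0<k_1<\dots<k_r$ and $N_1,\dots,N_r\ge1$. Put
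\[
m_i=k_i-k_{i-1},\qquad v_i=\sqrt{k_i},\qquad q_i=v_{i-1}/v_i .
\]
Let $\Omega$ be the product space with independent coordinates $\xi_{i,a}\in\{0,1,\dots,m_i\}$, for $i\in[r]$ and $a\in[N_i]$. The coordinate $\xi_{i,a}$ is $0$ with probability $q_i$, and is otherwise uniform on $[m_i]$. Let $\mu$ be $v_r$ times this probability measure.

The randomness of the stream consists of independent uniform indices $a_i\in[N_i]$. They define nested sets
\[
U_i=\{\xi_{l,a_l}=0\text{ for all }l>i\},\qquad \mu(U_i)=v_r\prod_{l>i}q_l=v_i .
\]
The stream has rounds $r,r-1,\dots,1$, \emph{in this order}. Round $i$ lists, in a fixed order, the points $(i,a,c)$ with $a\in[N_i]$ and $c\in[m_i]$, where
\[
A_{(i,a,c)}=U_i\cap\{\xi_{i,a}=c\}.
\]
The $m_i$ points sharing $(i,a)$ form a \emph{group}. A point is \emph{planted} if $a=a_i$, and is a \emph{decoy} otherwise. Two properties are immediate.
\begin{itemize}
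\item[(P1)] Rounds $r,\dots,i$ depend only on the indices $a_l$ with $l>i$. So $a_i$ is still uniform when round $i$ ends.
\item[(P2)] The planted points of round $i$ partition $U_i\setminus U_{i-1}$ into parts of measure $1/(v_i+v_{i-1})$. Taking those of rounds $1,\dots,i$ gives $V(k_i)\ge\sqrt{k_i}$.
\end{itemize}
Along this planted solution, $f^2$ grows by $1$ per point on average. The next lemma shows that it grows by at most about $1/4$ per decoy from any round with $q_i$ close to $1$.

\begin{lemma}[Growth of the squared value]\label{lem:decoy}
Let $S$ be a set of decoys from rounds $1,\dots,i$. Let $S'$ be obtained by adding $j$ points from a decoy group of round $i$ that does not meet $S$. Then $f(S')^2\le k_i$ and
\[
f(S')^2-f(S)^2\le\frac{j}{(1+q_i)^2}.
\]
\end{lemma}
\begin{proof} See \ref{proof:decoy}. \end{proof}

\begin{theorem}[Optimality of $1/2$ for online rules]\label{thm:online}
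Let $N,K\ge2$ be integers and let $\gamma\in(0,1)$. There is a random coverage stream of length $n=NK$, not depending on $\gamma$, with $V(k)\ge\sqrt k$ for all $k\le K$ and the following property. For every online rule, with probability at least $1-\gamma$, the output $\L$ and its size $k=|\L|$ satisfy
\begin{equation}\label{eq:online}
f(\L)\le\underbrace{\sqrt{k/4+3H_k}}_{\text{decoys}}+\underbrace{\sqrt{2k/N+\ln(1/\gamma)}}_{\text{planted points}} .
\end{equation}
On this event, if $1\le k\le n/N$, then
\[
\rho(\L)\le\frac12+\frac{3H_k}{k}+\sqrt{\frac2N+\frac{\ln(1/\gamma)}{k}}.
\]
\end{theorem}
\begin{proof} See \ref{proof:online}. \end{proof}

The size $k$ in \eqref{eq:online} is random and under the rule's control. Fix $\gamma$ and take $N$ of order $\epsilon^{-2}$. Outside an event of probability $\gamma$, a rule that reaches $1/2+\epsilon$ on this stream has either kept $O(\epsilon^{-2})$ points or kept an $\Omega(\epsilon^2)$ fraction of the stream.

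\subsection{Selection with Storage}
A one-pass algorithm can try many thresholds in parallel, revise its choices, and pick the most favorable size at the end. None of this improves the constant, even if it is told which stored subset has the best ratio.

\begin{theorem}[Optimality of $1/2$ for one-pass algorithms]\label{thm:stream}
Let $p\ge2$ and $s\ge p^2$ be integers. There is a random coverage stream of length at most $24p^3s\ln^2s$ on which every one-pass algorithm with storage $s$ satisfies
\[
\E\Big[\max_{S\subseteq\S:\ |S|\ge p^2}\rho(S)\Big]\le\frac12+\frac3p ,
\]
where an empty maximum is $0$.
\end{theorem}
\begin{proof} See \ref{proof:stream}. \end{proof}

Streams can be padded with worthless points. Hence an expected ratio above $1/2+\epsilon$, at any sizes of at least $\lceil3/\epsilon\rceil^2$, requires storage $\Omega(\epsilon^3n/\log^2n)$. Appendix~\ref{apx:bits} gives a version with memory counted in bits.

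\subsection{Offline Selection with a Choice of Size}
Let $W$ be a finite set of acceptable sizes, with $\ell=\min W\ge2$ and $K=\max W\le n$. A \emph{curve} is a nondecreasing concave sequence $g(0),\dots,g(K)$ with $g(0)=0<g(1)$. Define
\[
\bar g(k)\triangleq\min_{0\le j<K}\big[g(j)+k\,(g(j+1)-g(j))\big],
\qquad
\alpha(W)\triangleq\min_{\text{curves }g}\ \max_{k\in W}\ \frac{g(k)}{\bar g(k)} .
\]
The function $\bar g$ is positive and nondecreasing. The minimum over curves exists because those with $g(1)=1$ form a compact set.

\begin{algorithm}
\caption{\texttt{Best-Prefix}}\label{alg:prefix}
\textbf{Input} Data $\D$; value function $f$; acceptable sizes $W$
\begin{algorithmic}[1]
\State $G_0\leftarrow\emptyset$, \ $g(0)\leftarrow0$
\For{$j=1,\dots,K$}
\State Form $G_j$ by adding to $G_{j-1}$ a new point of largest marginal gain, and set $g(j)\leftarrow f(G_j)$.
\EndFor
\State \Return $\L=G_k$ for a $k\in W$ that maximizes $g(k)/\bar g(k)$.
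\end{algorithmic}
\end{algorithm}

\begin{theorem}[Optimality of \texttt{Best-Prefix}]\label{thm:prefix}
\texttt{Best-Prefix} makes at most $nK$ value queries and attains $\rho(\L)\ge\alpha(W)$. Conversely, fix $W$ and an integer $1\le d<\ell$. For every randomized algorithm that makes at most $n^d$ value queries and returns a set with size in $W$, there is a value function on $n$ points for which
\[
\E[\rho(\L)]\le\frac{\alpha(W)}{1-d/\ell}+O_W(1/n).
\]
\end{theorem}
\begin{proof} See \ref{proof:prefix}. \end{proof}

For a single size $k$, the constant $\alpha(W)$ is the familiar $1-(1-1/k)^k$. We now evaluate it for a wide range.

\begin{theorem}[The offline constant]\label{thm:constant}
Every $W$ satisfies $\alpha(W)\le\frac{\ell}{\ell-1}e^{-1/e}$. For $W=\{\ell,\ell+1,\dots,R\ell\}$,
\[
\exp\Big(-\frac1e-\frac{\pi^2+o(1)}{2e\ln^2R}\Big)\ \le\ \alpha(W)\ \le\ \frac{\ell}{\ell-1}\exp\Big(-\frac1e-\frac{\pi^2-o(1)}{2e\ln^2R}\Big)
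\]
as the integer $R$ tends to infinity, uniformly in $\ell$.
\end{theorem}
\begin{proof} See \ref{proof:constant}. \end{proof}

To see where the constant comes from, take $g(k)=k^b$ with $0<b<1$. Then $g(k)/\bar g(k)$ tends to $(1-b)^{1-b}$, which is smallest at $b=1-1/e$. The proof shows that no other curve is much worse throughout a wide range. The barrier persists when $f$ is given explicitly.

\begin{theorem}[Hardness for coverage functions]\label{thm:np}
Fix an integer $R\ge1$ and $\epsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given $\ell$ and an explicit coverage function, always finds a set $\L$ with $\ell\le|\L|\le R\ell$ and $\rho(\L)\ge e^{-1/e}+\epsilon$.
\end{theorem}
\begin{proof} See \ref{proof:np}. \end{proof}

\subsection{Consequences for Threshold Schedules}
\paragraph{Uniform.} Run \texttt{DMGT} with the constant threshold $\tau=K^{-1/4}$ on the stream of Theorem~\ref{thm:online}. We have $\tau|\L|\le f(\L)\le\sqrt K$. Rejected points have gain at most $\tau$ and single points have value at most $1$, so $|\L|\ge f(\L)\ge\sqrt j-j\tau$ for every $j\le K$. Hence $K^{1/4}/4-1\le|\L|\le K^{3/4}$. By \eqref{eq:dmgt} and \eqref{eq:online}, $\rho(\L)\to1/2$ in probability as $N,K\to\infty$.

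\paragraph{Adaptive.} Increasing schedules, marginal cost schedules and schedules that stop at a budget are all online rules. So is any composition of such filters. They may do better on particular data, but by Theorem~\ref{thm:online} none has a better worst-case constant at sizes between $\omega(1)$ and $o(n)$.

\newpage
\appendix
\section{Proofs}
\subsection{Proof of Lemma \ref{lem:decoy}}\label{proof:decoy}
\begin{proof}
Every point of $S'$ covers a subset of $U_i$, so $f(S')\le v_i$. Let $(i,a)$ be the new group. The part of $U_i$ left uncovered by $S$ has measure $v_i-f(S)$. It is determined by the planted coordinates and by the coordinates of the groups that meet $S$, so it is independent of $\xi_{i,a}$. Therefore
\[
f(S')=f(S)+\frac{j}{m_i}(1-q_i)\big(v_i-f(S)\big).
\]
By this formula, $f(S')^2-f(S)^2$ is a convex function of $j$ that vanishes at $0$. It is thus enough to treat $j=m_i$. Write $f(S)=v_i(1-u)$, so that $f(S')=v_i(1-q_iu)$. Then
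\begin{align*}
f(S')^2-f(S)^2
&=v_i^2\big[2u(1-q_i)-u^2(1-q_i^2)\big]\\
&=m_i\Big[\frac{2u}{1+q_i}-u^2\Big] &&\text{since }v_i^2(1-q_i^2)=m_i\\
&\le\frac{m_i}{(1+q_i)^2} &&\text{maximizing over }u.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{thm:online}}\label{proof:online}
\begin{proof}
Take $r=K$, $k_i=i$ and $N_i=N$. Each group is a single point, and (P2) gives $V(k)\ge\sqrt k$ for $k\le K$.

\emph{Decoys.} List the decoys of $\L$ by nondecreasing round number, and let $y_j$ be the squared value of the first $j$. Since $1-q_i^2=1/i$,
\[
\frac1{(1+q_i)^2}-\frac14=\frac{3+q_i}{4i(1+q_i)^3}\le\frac3{4i}.
\]
If the $j$-th decoy comes from round $i$, Lemma~\ref{lem:decoy} gives $y_j\le i$ and $y_j\le y_{j-1}+\frac14+\frac3{4i}$. So either $y_j\le j/4$, or $i>j/4$ and $y_j\le y_{j-1}+\frac14+\frac3j$. By induction $y_j\le j/4+3H_j$. The decoys of $\L$ are therefore worth at most $\sqrt{k/4+3H_k}$.

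\emph{Planted points.} Let $s_i$ be the number of points accepted in round $i$, and let $Z_i$ indicate that the planted point is among them. Condition on the rule's random coins and on $a_l$ for $l>i$. This fixes the points accepted in rounds $r,\dots,i$, and fixes $Z_l$ for $l>i$. By (P1), $Z_i$ is then Bernoulli with mean $s_i/N$. The conditional mean of $e^{Z_i}$ is $1+(e-1)s_i/N\le e^{2s_i/N}$. Applying this for $i=1,2,\dots,r$ in turn, with $Z=\sum_iZ_i$ and $k=\sum_is_i$, gives
\[
\E\big[e^{Z-2k/N}\big]\le1 .
\]
By Markov's inequality, $Z\le2k/N+\ln(1/\gamma)$ with probability at least $1-\gamma$. The planted point of round $i$ has value $\sqrt i-\sqrt{i-1}$, which decreases with $i$. So any $Z$ planted points are worth at most $\sqrt Z$.

Subadditivity of $f$ yields \eqref{eq:online}. The bound on $\rho$ follows on dividing by $\sqrt k$ and using $\sqrt{1/4+x}\le1/2+x$.
\end{proof}

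\subsection{Proof of Theorem \ref{thm:stream}}\label{proof:stream}
\begin{proof}
Take $k_1=p$ and $k_i=k_{i-1}+\lfloor k_{i-1}/p\rfloor$, and let $r$ be the first index with $k_r\ge s$. For $i\ge2$,
\begin{equation}\label{eq:growth}
1+\frac1{2p}\le\frac{k_i}{k_{i-1}}\le1+\frac1p .
\end{equation}
Hence $r\le2+3p\ln(s/p)\le3p\ln s$. Also $m_i\le s$ for all $i$. Put $T=4p^2s\ln s$ and $N_i=\lceil T/m_i\rceil$. Each round has at most $2T$ points, so the length is at most $2Tr\le24p^3s\ln^2s$.

Consider any $S\subseteq\S$ of size $k$, where $p^2\le k\le s$. By (P2) and \eqref{eq:growth}, $V(k)\ge\sqrt{k/(1+1/p)}$.

\emph{Decoys.} The decoys of round $1$ have squared value at most $k_1=p$. For $i\ge2$ we have $(1+q_i)^{-2}\le(2q_i)^{-2}\le\frac14(1+1/p)$. Add the other decoys of $S$ group by group, by nondecreasing round number. By Lemma~\ref{lem:decoy}, all the decoys of $S$ together have squared value at most
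\[
p+\frac k4\Big(1+\frac1p\Big)\le\frac k4\Big(1+\frac5p\Big).
\]

\emph{Planted points.} Let $X_i$ count the planted points of round $i$ that are held when that round ends. By (P1), $\E X_i\le s/N_i\le sm_i/T$. Put $Y=\sum_iX_i/k_i$. Then
\[
\E Y\le\frac sT\sum_{i}\frac{m_i}{k_i}\le\frac sT\Big(1+\frac rp\Big)\le\frac{4s\ln s}{T}=\frac1{p^2}.
\]
A planted point of round $i$ has value at most $1/\sqrt{k_i}$, and it can lie in $\S$ only if $X_i$ counts it. By Cauchy--Schwarz, the planted points of $S$ are worth at most $\sqrt{kY}$.

Combining these bounds, all such sets $S$ simultaneously satisfy
\[
\rho(S)\le\sqrt{1+\frac1p}\,\Big(\frac12\sqrt{1+\frac5p}+\sqrt Y\Big)\le\frac12+\frac3{2p}+\frac32\sqrt Y .
\]
Finally, $\E\sqrt Y\le1/p$ by Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:prefix}}\label{proof:prefix}
\begin{proof}
Greedy gains are nonnegative and nonincreasing, so the greedy values form a curve $g$. No point has gain above $g(j+1)-g(j)$ on $G_j$. As in \cite{nwf}, this gives $V(k)\le g(j)+k(g(j+1)-g(j))$ for every $j<K$. Thus $V\le\bar g$, and $\rho(\L)\ge\alpha(W)$.

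For the converse, let $g$ be a curve attaining $\alpha(W)$.

\emph{The instance.} Form disjoint blocks $E_k$, $k\in W$, of $N=\lfloor n/|W|\rfloor$ points each. Leftover points are worthless. Let $O_k$ be a uniformly random $k$-subset of $E_k$. With $\theta_k=1-1/k$, put
\[
\chi_k(y)=\begin{cases}\theta_k^{\,y},&0\le y\le d,\\ \theta_k^{\,d}\big(1-\frac{y-d}k\big),&d\le y\le k,\end{cases}
\]
and define
\[
D_k(S)=\max\Big\{\theta_k^{|S\cap E_k\setminus O_k|}\chi_k(|S\cap O_k|),\ \frac dk\Big\},
\qquad
D^0_k(S)=\max\Big\{\theta_k^{|S\cap E_k|},\ \frac dk\Big\}.
\]
Let
\[
f(S)=\int_0^\infty\Big(1-\prod_{k\in W:\ \bar g(k)\ge u}D_k(S)\Big)\,du ,
\]
and define $f^0$ in the same way from the $D_k^0$. The function $f^0$ does not depend on the sets $O_k$.

\emph{Submodularity.} Consider the nonnegative set functions $D$ whose decrements $\Delta_xD(S)=D(S)-D(S\cup\{x\})$ are nonnegative and nonincreasing in $S$. This class is closed under products and under taking the maximum with a constant $c$, because
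\begin{align*}
\Delta_x(DD')(S)&=\Delta_xD(S)\,D'(S)+D(S\cup\{x\})\,\Delta_xD'(S),\\
\Delta_x\max\{D,c\}(S)&=\min\{\Delta_xD(S),\ (D(S)-c)_+\}.
\end{align*}
Since $\chi_k(y)-\chi_k(y+1)=\theta_k^{\min(y,d)}/k$, the class contains every $D_k$. So $f$ is a value function. Moreover $D_k(O_k)=d/k$, which gives
\begin{equation}\label{eq:planted}
V(k)\ge f(O_k)=(1-d/k)\,\bar g(k)\qquad\text{for every }k\in W.
\end{equation}

\emph{The function $f^0$ stays below $g$.} We claim that $f^0(S)\le g(|S|)$ when $|S|\le K$. Ignore worthless points, and add the others by nondecreasing block index. Suppose the first $j<K$ have value $G\le g(j)$ and the next lies in $E_k$. Both before and after this addition, the integrand vanishes for $u>\bar g(k)$. For $u\le\bar g(k)$, the addition multiplies the product by at least $\theta_k$. So the new value is at most
\[
G+\frac{\bar g(k)-G}k\le g(j)+\frac{\bar g(k)-g(j)}k\le g(j+1),
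\]
where the last step is the definition of $\bar g$. The claim follows by induction.

\emph{Queries do not separate $f$ from $f^0$.} Fix a set $S$. We have $d/k\le D_k(S)\le D_k^0(S)$, because $\chi_k(y)\le\theta_k^{\,y}$. If $|S\cap E_k|\ge k\ln k$, both functions equal $d/k$. Otherwise they differ only if $|S\cap O_k|>d$, which has probability at most $(k^2\ln k/N)^{d+1}$. Hence $\Pr[f(S)\ne f^0(S)]=O_W(n^{-d-1})$.

Fix the algorithm's coins and run it on $f^0$. With probability $1-O_W(1/n)$, the functions $f$ and $f^0$ agree on all queries of this run and on its output $\L$. The run on $f$ is then identical. With $k=|\L|\in W$, the claim and \eqref{eq:planted} give
\[
\rho(\L)\le\frac{g(k)}{(1-d/k)\,\bar g(k)}\le\frac{\alpha(W)}{1-d/\ell}.
\]
In the remaining case $\rho(\L)\le1$. Averaging over the coins, we see that some choice of the sets $O_k$ satisfies the stated bound.
\end{proof}

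\subsection{Proof of Theorem \ref{thm:constant}}\label{proof:constant}
We compare curves with smooth functions $\psi$. The \emph{elasticity} of $\psi$ at $x$ is $x\psi'(x)/\psi(x)$.

\begin{lemma}[Comparison]\label{lem:compare}
Let $\beta>0$.
\begin{enumerate}
\item[(a)] Let $W=\{\ell,\dots,R\ell\}$, and let $\psi$ be positive and $C^1$ on $[x_0,x_1]\subseteq[\ell,R\ell)$, with elasticity above $1$ at $x_0$ and below $0$ at $x_1$. Suppose that for each $x$ with elasticity in $[0,1]$ there is $y\in[x_0,x_1]$ with $\psi(x)+y\psi'(x)\le\beta\psi(y)$. Then $1/\alpha(W)\le\beta(1+1/x_0)$.
\item[(b)] Let $W$ be arbitrary, and let $\psi$ be increasing and concave on $[0,\infty)$ and $C^1$ on $(0,\infty)$, with $\psi(0)=0$. Suppose that $\psi(x)+k\psi'(x)\ge\beta\psi(k)$ for all $x>0$ and $k\in W$. Then $1/\alpha(W)\ge\beta(1-1/\ell)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take any curve $g$ and interpolate it linearly. It is concave and nondecreasing with $g(0)=0$, so its one-sided elasticities lie in $[0,1]$. The minimum of $g/\psi$ on $[x_0,x_1]$ is therefore attained at an interior point $x$. Rescale $\psi$ so that $g\ge\psi$, with equality at $x$. Then $g'_-(x)\le\psi'(x)\le g'_+(x)$, and concavity forces both inequalities to be equalities. In particular the elasticity of $\psi$ at $x$ is in $[0,1]$. Take the corresponding $y$, and put $k=\lceil y\rceil\in W$. Using $j=\lfloor x\rfloor$ in the definition of $\bar g$,
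\[
\bar g(k)\le g(x)+kg'_+(x)\le\Big(1+\frac1{x_0}\Big)\big(\psi(x)+y\psi'(x)\big)\le\Big(1+\frac1{x_0}\Big)\beta\psi(y).
\]
It remains to note that $\psi(y)\le g(y)\le g(k)$.

(b) Take the curve $g(j)=\psi(j)$. By concavity, for all $j<K$ and $k\in W$,
\[
g(j)+k(g(j+1)-g(j))\ge\psi(j+1)+(k-1)\psi'(j+1)\ge(1-1/k)\,\beta g(k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:constant}]
We specify $\psi$, up to scale, by its elasticity $b(t)$ at $x=e^t$. For $y=e^{t+\sigma}$,
\[
\Lambda(t,\sigma)\triangleq\ln\frac{\psi(x)+y\psi'(x)}{\psi(y)}=\ln\big(1+b(t)e^\sigma\big)-\int_t^{t+\sigma}b(u)\,du .
\]
Put $F(b,\sigma)=\ln(1+be^\sigma)-b\sigma$. If $\sigma>0$ and $b$ is nonincreasing and $C^1$ on $[t,t+\sigma]$, then
\begin{equation}\label{eq:split}
\Lambda(t,\sigma)=F(b(t),\sigma)+\int_0^\sigma(\sigma-u)\,|b'(t+u)|\,du .
\end{equation}
For $0<b<1$, the function $F(b,\cdot)$ is strictly convex. Its minimum is $-(1-b)\ln(1-b)$, attained at $\sigma_b=-\ln(1-b)$. Write $b=b_*+z$ with $b_*=1-1/e$. As $z\to0$,
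\begin{equation}\label{eq:taylor}
\sigma_b=1+O(|z|),\qquad F(b,\sigma_b)=\frac1e-\frac e2z^2\big(1+O(|z|)\big).
\end{equation}
For $\psi(x)=x^{b_*}$ we get $\Lambda=F(b_*,\sigma)\ge1/e$, that is,
\begin{equation}\label{eq:power}
\psi(x)+y\psi'(x)\ge e^{1/e}\psi(y)\qquad\text{for all }x,y>0 .
\end{equation}
Lemma~\ref{lem:compare}(b) now proves the first assertion.

For the other two bounds, fix $\epsilon\in(0,1/2)$. We take $\delta>0$ small in terms of $\epsilon$, and then $R$ large in terms of both. None of these choices depends on $\ell$.

\medskip
\emph{Lower bound on $\alpha$.} Put $\eta=\pi^2/(2e(1-2\epsilon)^2\ln^2R)$, which we may assume is at most $\delta^2$. Let $z(t)$ solve
\[
z'=-(1-\epsilon)P(z),\qquad P(z)=2\eta+e\min\{z^2,\delta^2\}.
\]
Start from $z=1$ at $x_0=\ell\ln^3R$, and stop at the point $x_1$ where $z=-1$. The elasticity $b=b_*+z$ is above $1$ at $x_0$ and negative at $x_1$. Also
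\[
\ln\frac{x_1}{x_0}=\frac1{1-\epsilon}\int_{-1}^1\frac{dz}{P(z)}\le\frac1{1-\epsilon}\Big(\frac{\pi}{\sqrt{2e\eta}}+\frac2{e\delta^2}\Big)=\frac{1-2\epsilon}{1-\epsilon}\ln R+O(\delta^{-2}),
\]
so $x_1<R\ell$ for large $R$.

Fix $t$ with $b(t)\in[0,1]$, and write $z=z(t)$ and $b=b(t)$. Choose $\sigma=\sigma_b$ if $|z|\le\sqrt\delta$, and $\sigma=1$ otherwise. In both cases $\sigma=1+O(\sqrt\delta)\le2$. The solution still has to fall by at least $1/e$, at speed at most $(2+e)\delta^2$, so $e^{t+\sigma}\le x_1$. The function $t\mapsto\ln P(z(t))$ is $2e\delta$-Lipschitz. Hence the integral in \eqref{eq:split} is at most
\[
(1-\epsilon)e^{4e\delta}\,\frac{\sigma^2}2P(z)\le\eta+\Big(1-\frac\epsilon2\Big)\frac e2\min\{z^2,\delta^2\}.
\]
If $|z|\le\sqrt\delta$, then \eqref{eq:taylor} gives $F(b,\sigma)\le\frac1e-(1-\frac\epsilon2)\frac e2z^2$. Otherwise, since $|z|<1$,
\[
F(b,1)=\frac1e+\ln(1+z)-z\le\frac1e-\frac{z^2}4\le\frac1e-\frac\delta4\le\frac1e-\frac e2\delta^2 .
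\]
Either way $\Lambda(t,\sigma)\le1/e+\eta$. Lemma~\ref{lem:compare}(a) gives $-\ln\alpha(W)\le1/e+\eta+(\ln R)^{-3}$.

\medskip
\emph{Upper bound on $\alpha$.} Now put $\eta=\pi^2/(2e(1+2\epsilon)^2\ln^2R)$. Let $z(t)$ fall from $\delta$ to $-\delta$ on an interval $I$ according to
\[
z'=-(1+\epsilon)(2\eta+ez^2),
\]
and extend it continuously by constants on both sides. Then
\[
|I|=\frac{2\arctan\big(\delta\sqrt{e/(2\eta)}\big)}{(1+\epsilon)\sqrt{2e\eta}}=\Big(\frac{1+2\epsilon}{1+\epsilon}-o(1)\Big)\ln R ,
\]
so we can position $I$ to contain $[\ln\ell-2,\ \ln(R\ell)]$. The elasticity $b=b_*+z$ is nonincreasing and stays in a compact subset of $(0,1)$. Thus $\psi$ is increasing, $\psi(0+)=0$, and $\psi'=b\psi/x$ is decreasing. We show that $\Lambda(t,\sigma)\ge1/e+\eta$ whenever $e^{t+\sigma}\in[\ell,R\ell]$.

Choose $\kappa\in(0,1)$, depending only on $\epsilon$, with $(1+\epsilon)(1-\kappa)^2\ge1+\epsilon/2$. Suppose first that $|\sigma-1|\ge\kappa$. By strict convexity there is $c=c(\kappa)>0$ such that $F(b_*,\sigma)\ge1/e+c(1+|\sigma|)$ for all such $\sigma$. Since $|z|\le\delta$ and $b\ge1/2$ everywhere, $|\Lambda(t,\sigma)-F(b_*,\sigma)|\le2\delta(1+|\sigma|)$. For $\delta\le c/4$ and large $R$, it follows that $\Lambda\ge1/e+c/2\ge1/e+\eta$.

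Suppose next that $|\sigma-1|<\kappa$. Then $[t,t+\sigma]\subseteq I$, and $\ln|z'|$ is $O(\delta)$-Lipschitz on $I$. By \eqref{eq:split} and \eqref{eq:taylor}, with $z=z(t)$,
\[
\Lambda(t,\sigma)\ge\frac1e-\frac e2z^2\big(1+O(\delta)\big)+\Big(1+\frac\epsilon2\Big)\big(1-O(\delta)\big)\Big(\eta+\frac e2z^2\Big)\ge\frac1e+\eta .
\]
Lemma~\ref{lem:compare}(b) gives $\alpha(W)\le\frac\ell{\ell-1}e^{-1/e-\eta}$. Since $\epsilon$ was arbitrary, both bounds follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:np}}\label{proof:np}
We use Feige's theorem \cite{feige} in the form stated in \cite[Section 2]{kpv}. For all fixed $c_0,\delta>0$, given a set system and an integer $t$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item \textsc{Yes}: some $t$ sets cover the universe.
\item \textsc{No}: for every $j\le c_0t$, any $j$ sets cover at most a $1-(1-1/t)^j+\delta$ fraction of the universe.
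\end{itemize}

\begin{proof}
Fix an integer $C$ with $(1+\epsilon)(1-1/C)\ge1+\epsilon/2$. Let $\delta$ be small in terms of $C,R,\epsilon$, and let $c_0=\ln(1/\delta)$. Instances with bounded $t$ can be solved by enumeration, so we may assume that $t$ is large. In the \textsc{No} case, any $j$ sets then leave at least an $e^{-j/t}-2\delta$ fraction uncovered. This also holds for $j>c_0t$, where the bound is negative.

For each $c\in\{C,\dots,RC\}$, let the block $E_c$ consist of the sets of $c$ disjoint copies of the system. Let $D_c(S)$ be the fraction of their combined universe that $S\cap E_c$ leaves uncovered. Put $\ell=Ct$, $\psi(x)=x^{1-1/e}$ and $h_c=e^{1/e}\psi(c)$, and define
\[
f(S)=\int_0^\infty\Big(1-\prod_{c:\ h_c\ge u}D_c(S)\Big)\,du .
\]
The integrand is the covered fraction of a product of universes, where a tuple is covered if one of its coordinates is. There are at most $RC$ such products, each with at most $RC$ factors. So $f$ is a coverage function of polynomial size. The constants $h_c$ may be replaced by rationals, changing all values by at most $\delta$.

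In the \textsc{Yes} case, some $ct$ points make $D_c=0$. For $\ell\le k\le R\ell$ this gives
\[
V(k)\ge h_{\lfloor k/t\rfloor}\ge e^{1/e}(1-1/C)\,\psi(k/t).
\]
A set $\L$ as in the theorem therefore has $f(\L)\ge(1+\epsilon/2)\,\psi(|\L|/t)$.

In the \textsc{No} case, take any $S$ and put $x_c=|S\cap E_c|/t$. Jensen's inequality over the $c$ copies gives $D_c(S)\ge e^{-x_c/c}-2\delta$. So $f(S)\le G+2\delta RC\,h_{RC}$, where $G$ is the integral with each $D_c(S)$ replaced by $e^{-x_c/c}$. Raise the variables $x_c$ from $0$ to their final values, one at a time in increasing order of $c$, and regard $G$ as a function of their running total. While $x_c$ is being raised, $G'=(h_c-G)/c$. By \eqref{eq:power}, $\psi'\ge(h_c-\psi)/c$. Thus $(\psi-G)'\ge-(\psi-G)/c$, and $\psi-G$, which starts at $0$, stays nonnegative. It follows that $f(S)\le\psi(|S|/t)+2\delta RC\,h_{RC}$ for every $S$.

Since $\psi(|\L|/t)\ge1$, for small $\delta$ the value of the algorithm's output separates the two cases.
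\end{proof}

\section{Memory counted in bits}\label{apx:bits}
Give each point in the stream of Theorem~\ref{thm:stream} an independent uniform label in $\{0,1\}$, shown only on arrival. Consider an algorithm that has at most $2^s$ memory states between rounds, may freely consult the sets $A_x$ of all points that have arrived, and must always report the correct label of each point it outputs. We claim that
\[
\E\big[\rho(\L)\,\mathbf 1\{p^2\le|\L|\le s\}\big]\le\frac12+\frac3p .
\]
\begin{proof}
Fix the coins, the labels from before round $i$, and the indices $a_l$ with $l>i$. The state at the end of round $i$ is then a function of the labels of that round. Let $\S_i$ be the set of points of round $i$ whose labels this state determines. Each state has probability at most $2^{-|\S_i|}$. So $\E|\S_i|$ is at most the entropy of the state, which is at most $s$.

A point of round $i$ outside $\S_i$ cannot be output, since two labelings that disagree on it lead to the same state and hence to the same output. The set $\S_i$ is independent of $a_i$, so the number $X_i$ of its planted points satisfies $\E X_i\le s/N_i$. The argument in \ref{proof:stream} now applies unchanged.
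\end{proof}
\end{document}
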